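\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{assump}{Assumption}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\title{A Short Analysis of Coin Betting for Changing Environments\\ using Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner in a changing environment should have small regret on every interval of time.
Jun, Orabona, Wright, and Willett showed that their meta algorithm CBCE gives this property to any black-box learner, at an additional regret of $O(\sqrt{|I|\log T})$ on each interval $I$ within the horizon $T$.
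Their proof rests on the theory of coin betting potentials and on estimates for a potential built from Gamma functions.
This paper gives a short, self-contained proof for the same algorithm, with slightly smaller constants.
The main step bounds the wealth of the Krichevsky--Trofimov bettor by one application of Jensen's inequality per round, after which the bound telescopes.
An appendix gives a direct proof for the first-order version of the algorithm as well.
\end{abstract}

\section{Introduction}

A decision that was good last month may be poor today, and a learner that is judged only on its total loss has little reason to notice.
Strongly-adaptive regret \cite{daniely}, which refines the adaptive regret of \cite{hazan}, judges the learner on every stretch of time separately.

At each time $t=1,2,\ldots$, the learner chooses $\x_t$ in a convex set $\cD$, then sees a function $f_t$ and pays $f_t(\x_t)$.
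Write $I=[I_1..I_2]$ for the set of positive integers from $I_1$ to $I_2$.
The regret on $I$ against a comparator $\bu\in\cW\subseteq\cD$ is
\[
  R_I(\bu):=\sum_{t\in I}\bigl(f_t(\x_t)-f_t(\bu)\bigr),
\]
and its supremum over $\bu$ is the \emph{SA-Regret} on $I$.

Jun et al.\ \cite{jun-aistats,jun} introduced a meta algorithm called Coin Betting for Changing Environments (CBCE).
It combines $O(\log t)$ runs of a black-box $\cB$ at time $t$, and needs neither a learning rate nor a horizon.
Their main theorem \cite[Theorem~6]{jun} states that if the losses are convex with values in $[0,1]$ and $\cB$ has regret at most $A_1n^\alpha$ over $n$ rounds, then
\begin{equation}\label{eq:original}
  R_I(\bu)\le \frac{4}{2^\alpha-1}A_1|I|^\alpha+8\sqrt{|I|(7\ln I_2+5)}
  \qquad\text{for all $I$ and $\bu$.}
\end{equation}
The second term is smaller by a factor of order $\sqrt{\log I_2}$ than the one for the earlier algorithm SAOL \cite{daniely}.

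The difficulty in \eqref{eq:original} is to bound from below the wealth of the Krichevsky--Trofimov (KT) bettor \cite{kt} on coins with values in $[-1,1]$.
Jun et al.\ prove a general theorem on sleeping experts and potentials, and then import two results of Orabona and P\'al \cite{orabona-pal}.
One says that a certain ratio of Gamma functions is a coin betting potential, which includes its log-convexity.
The other bounds that ratio from below.
A second route to KT wealth, also in \cite{orabona-pal}, quotes the log-loss regret of the KT estimator and applies Pinsker's inequality.
Later accounts of CBCE also proceed through a sleeping experts subroutine \cite{orabona-book}, or quote the meta regret bound \cite{neuteboom}.

The same order of regret can be reached by changing the algorithm.
Zhang et al.\ \cite{zhang} use AdaNormalHedge \cite{luo} to combine the runs.
The shortest argument of this kind that we know is that of Wang et al.\ \cite[Lemma~28]{wang}, who use multiplicative weights as in SAOL, with a learning rate tuned to the length and prior weight of each run.
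These arguments do not apply to the parameter-free KT bets, so they do not prove the theorem about CBCE.
Table~\ref{tab:proofs} compares the approaches.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|l|l|c|}\hline
Proof & Weights & Main tools & Learning rates\\ \hline
\cite{jun} with \cite{orabona-pal} & CBCE & potentials, log-convexity, Gamma estimates & none\\
\cite{zhang} with \cite{luo} & AdaNormalHedge & analysis of its potential & none\\
\cite{wang} & multiplicative & $\ln(1+x)\ge x-x^2$ and tuning & one per run\\ \hline
This paper & CBCE & Jensen's inequality and telescoping & none\\ \hline
\end{tabular}
\caption{Proofs of $O(\sqrt{|I|\log I_2})$ meta regret.}
\label{tab:proofs}
\end{table}

In this paper, we prove \eqref{eq:original} for CBCE itself, with $7$ and $3$ in place of $8$ and $5$, and without quoting any result beyond calculus.
Our contribution is the proof of the wealth bound in Section~\ref{sec:betting}.
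It treats all coins in $[-1,1]$ at once, and replaces both the potential framework and the two imported results.
The remaining ideas are not ours.
The dyadic covering in Section~\ref{sec:meta} is due to Daniely et al.\ \cite{daniely}.
The observation in Section~\ref{sec:cbce} that the bettors' average wealth cannot grow is from \cite{orabona-pal,jun}.
We prove each in a few lines.

\section{Meta Algorithms on Dyadic Intervals}
\label{sec:meta}

\paragraph{Geometric Covering Intervals.}
Following \cite{daniely}, let
\[
  \cJ:=\bigl\{[\,i2^k..(i+1)2^k-1\,] : i\ge1,\ k\ge0\bigr\}.
\]
For each $J=[J_1..J_2]\in\cJ$, a fresh copy of $\cB$ runs on $J$ and proposes decisions $\x_t^J$, $t\in J$.
Since $|J|\le J_1$, at most $1+\lfloor\log_2t\rfloor$ of these intervals contain a given time $t$.
We need only the following weak form of \cite[Lemma~5]{daniely}.

\begin{lem}\label{lem:cover}
Every interval $I$ has a partition $\cP\subseteq\cJ$ with at most two members of each length.
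Consequently, for all $\gamma>0$,
\[
  \sum_{J\in\cP}|J|^\gamma\le 2\sum_{j\ge0}(2^{-j}|I|)^\gamma=\frac{2^{1+\gamma}}{2^\gamma-1}|I|^\gamma .
\]
\end{lem}
\begin{proof}
Any two members of $\cJ$ are nested or disjoint, and $\cJ$ contains all singletons.
Hence the maximal members of $\cJ$ inside $I$ partition $I$.
The members of a given length inside $I$ are consecutive.
One that is neither first nor last has both neighbors inside $I$, and its union with one of them is in $\cJ$, so it is not maximal.
\end{proof}

\paragraph{Regret Decomposition.}
Set $r_{t,J}:=f_t(\x_t)-f_t(\x_t^J)$. With $\cP$ as in Lemma~\ref{lem:cover},
\begin{equation}\label{eq:decomp}
  R_I(\bu)=\sum_{J\in\cP}\ \underbrace{\sum_{t\in J}r_{t,J}}_{\text{meta regret on }J}
  +\sum_{J\in\cP}\ \underbrace{\sum_{t\in J}\bigl(f_t(\x_t^J)-f_t(\bu)\bigr)}_{\text{black-box regret on }J}.
\end{equation}
CBCE assigns to each $J$ a bettor who wagers on the terms $r_{t,J}$.
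We show that a large meta regret would make this bettor rich (Section~\ref{sec:betting}), and that no bettor can become rich (Section~\ref{sec:cbce}).

\section{Coin Betting Meets Jensen's Inequality}
\label{sec:betting}

A bettor starts with wealth $W_0=1$ and faces coins $g_1,g_2,\ldots\in[-1,1]$.
Let $Z_t:=g_1+\cdots+g_t$, with $Z_0=0$.
In round $t$, the KT bettor stakes the signed fraction $Z_{t-1}/t$ of its wealth, so
\begin{equation}\label{eq:wealth}
  W_n=\prod_{t=1}^n\Bigl(1+\frac{g_tZ_{t-1}}{t}\Bigr)=\frac1{n!}\prod_{t=1}^n(t+g_tZ_{t-1}).
\end{equation}
Every factor is positive because $|Z_{t-1}|\le t-1$.

\begin{lem}\label{lem:kt}
\emph{(Wealth of the KT bettor)}
For all $n\ge1$,
\[
  \ln W_n\ge\frac{Z_n^2}{2n}-\frac12\ln n-1 .
\]
\end{lem}
\begin{proof}
The sequences $a_t:=t+Z_t$ and $b_t:=t-Z_t$ start at $0$ and have nonnegative increments $1+g_t$ and $1-g_t$.
These add up to $2$, so $\frac12\int_{a_{t-1}}^{a_t}+\frac12\int_{b_{t-1}}^{b_t}$ is integration against a probability measure.
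Since $a_t^2+b_t^2=2(t^2+Z_t^2)$, the mean of this measure is
\[
  \frac{(a_t^2+b_t^2)-(a_{t-1}^2+b_{t-1}^2)}{4}
  =t+g_tZ_{t-1}-\frac{1-g_t^2}{2}\le t+g_tZ_{t-1}.
\]
Jensen's inequality for the logarithm, which is integrable at $0$, gives
\begin{equation}\label{eq:jensen}
  \ln(t+g_tZ_{t-1})\ge\frac12\int_{a_{t-1}}^{a_t}\ln x\,dx+\frac12\int_{b_{t-1}}^{b_t}\ln x\,dx .
\end{equation}
Sum over $t\le n$, and use $\ln\frac{1+y}{1-y}\ge2y$ for $0\le y<1$:
\begin{align*}
  \ln(n!\,W_n)&\ge\frac12\int_0^{n+Z_n}\ln x\,dx+\frac12\int_0^{n-Z_n}\ln x\,dx\\
  &=\int_0^n\ln x\,dx+\frac12\int_0^{|Z_n|}\ln\frac{n+x}{n-x}\,dx
  \ \ge\ n\ln n-n+\frac{Z_n^2}{2n}.
\end{align*}
Finally, the trapezoid rule underestimates the integral of a concave function, so
$\ln n!-\frac12\ln n\le\int_1^n\ln x\,dx=n\ln n-n+1$.
\end{proof}

The statement of Lemma~\ref{lem:kt} is known up to its additive constant \cite{kt,orabona-pal}.
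For $g_t=\pm1$, one of the two intervals has length zero and \eqref{eq:jensen} is the midpoint rule.
That case is essentially a step in the induction by which Willems et al.\ \cite{willems} bound the KT estimator on binary strings.
We have not seen the two-interval argument for continuous coins elsewhere.

\section{Coping with a Changing Environment by KT Bets}
\label{sec:cbce}

Algorithm~\ref{alg:cbce} is CBCE with the KT potential and $\delta=0$, as in \cite[Theorem~6]{jun}.
We write its bets in the closed form given in that paper (see Section~\ref{sec:same}), and set $[x]_+:=\max(x,0)$.
The assumption and the prior below are also those of \cite{jun}.

\begin{algorithm}[t]
\small
\begin{algorithmic}
\STATE \textbf{Input}: black-box $\cB$, prior $\pi$ on $\cJ$. Every $J\in\cJ$ starts with $Z_J=0$ and $W_J=1$.
\FOR{$t=1,2,\ldots$}
\STATE For $J\ni t$, set $\beta_{t,J}\leftarrow Z_J/(t-J_1+1)$ and $w_{t,J}\leftarrow\beta_{t,J}W_J$.
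\STATE Play the average $\x_t$ of the decisions $\x_t^J$, $J\ni t$, with weights proportional to $\pi_J[w_{t,J}]_+$ (or to $\pi_J$, if all of these vanish).
\STATE Observe $f_t$ and pass it to the runs with $J\ni t$.
\STATE For $J\ni t$, set $g_{t,J}\leftarrow r_{t,J}$ if $w_{t,J}>0$, and $g_{t,J}\leftarrow[r_{t,J}]_+$ otherwise.
\STATE For $J\ni t$, set $Z_J\leftarrow Z_J+g_{t,J}$ and $W_J\leftarrow W_J+w_{t,J}\,g_{t,J}$.
\ENDFOR
\end{algorithmic}
\caption{CBCE with KT bets \cite{jun}}
\label{alg:cbce}
\end{algorithm}

\begin{assump}\label{ass}
Each $f_t:\cD\to[0,1]$ is convex.
\end{assump}

The prior is given by $1/\pi_J=c\,J_1^2(1+\lfloor\log_2J_1\rfloor)$, where $c$ makes $\sum_J\pi_J=1$.
At most $1+\lfloor\log_2s\rfloor$ members of $\cJ$ start at time $s$, so $c\le\sum_{s\ge1}s^{-2}<\sqrt e$.
Since $1+\lfloor\log_2s\rfloor\le s$, we get
\begin{equation}\label{eq:prior}
  \ln(1/\pi_J)\le3\ln J_1+\tfrac12 .
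\end{equation}

\begin{lem}\label{lem:meta}
\emph{(Meta regret of CBCE)}
Under Assumption~\ref{ass}, every $J\in\cJ$ satisfies
\[
  \sum_{t\in J}r_{t,J}\le\sqrt{|J|(7\ln J_1+3)} .
\]
\end{lem}
\begin{proof}
The coins $g_{t,J}$ lie in $[-1,1]$, and $W_J$ is the KT wealth \eqref{eq:wealth} on these coins, with rounds counted from $J_1$.
In particular, every $W_J$ stays positive.
The average wealth $\sum_{J\in\cJ}\pi_JW_J$ starts at $1$, and at time $t$ it changes by
\[
  \sum_{J\ni t}\pi_Jw_{t,J}\,g_{t,J}\le\sum_{J\ni t}\pi_J[w_{t,J}]_+\bigl(f_t(\x_t)-f_t(\x_t^J)\bigr)\le0 .
\]
The first inequality holds because $g_{t,J}\ge0$ whenever $w_{t,J}\le0$.
The second follows from convexity and the choice of $\x_t$, and is trivial if all $[w_{t,J}]_+$ vanish.
Therefore, at all times,
\begin{equation}\label{eq:cap}
  W_J\le1/\pi_J .
\end{equation}
Consider $Z_J$ and $W_J$ at the end of $J$.
By $r_{t,J}\le g_{t,J}$, Lemma~\ref{lem:kt}, \eqref{eq:cap}, \eqref{eq:prior}, and $|J|\le J_1$,
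\[
  \sum_{t\in J}r_{t,J}\le Z_J\le\sqrt{|J|\,(2\ln W_J+\ln|J|+2)}\le\sqrt{|J|(7\ln J_1+3)} .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
\emph{(SA-Regret of CBCE)}
Let Assumption~\ref{ass} hold and let $\alpha\in(0,1)$.
Suppose that, for every $n$, a run of $\cB$ of length $n$ has regret at most $A_1n^\alpha$ against $\cW$.
Then for every interval $I=[I_1..I_2]$ and every $\bu\in\cW$, Algorithm~\ref{alg:cbce} satisfies
\[
  R_I(\bu)\le\frac{4}{2^\alpha-1}A_1|I|^\alpha+7\sqrt{|I|(7\ln I_2+3)} .
\]
\end{thm}
\begin{proof}
By \eqref{eq:decomp} and Lemma~\ref{lem:meta},
\[
  R_I(\bu)\le A_1\sum_{J\in\cP}|J|^\alpha+\sqrt{7\ln I_2+3}\,\sum_{J\in\cP}|J|^{1/2}.
\]
Apply Lemma~\ref{lem:cover} with $\gamma=\alpha$, where $2^{1+\alpha}<4$, and with $\gamma=\frac12$, where the constant is $4+2\sqrt2<7$.
\end{proof}

\paragraph{Discussion.}
Theorem~\ref{thm:main} implies \eqref{eq:original}, and its proof does not depend on the appendix.
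The algorithm is unchanged, so its running time, its independence of the horizon, and the consequences drawn from \eqref{eq:original} in \cite{jun} all carry over.
We do not reprove the general sleeping experts bound \cite[Theorem~2]{jun}, which covers other potentials and mixtures of experts.
The decomposition \eqref{eq:decomp} compares the learner with one run at a time, and for that purpose \eqref{eq:cap} suffices.

\section{Future Work}

The derivation of \eqref{eq:jensen} uses only that the logarithm is concave and increasing.
It also accounts for the KT rule, whose two payoff factors $t\pm Z_{t-1}$ are the midpoints of the intervals that a full head or a full tail would sweep out.
It would be interesting to know whether other parameter-free betting rules can be designed from such a picture.

\section{Appendix}

\subsection{The Closed Form of the KT Bets}
\label{sec:same}

In \cite{jun}, the betting fraction is defined as $(F_+-F_-)/(F_++F_-)$, where $F_\pm$ is the potential after a hypothetical coin $\pm1$.
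Let $S=t-J_1+1$, and let $Z$ be the sum of the earlier coins of $J$.
For the KT potential with $\delta=0$, up to a common factor,
\[
  F_\pm=\Gamma\Bigl(\frac{S\pm Z}{2}+1\Bigr)\,\Gamma\Bigl(\frac{S\mp Z}{2}\Bigr).
\]
Since $\Gamma(x+1)=x\Gamma(x)$, we have $F_+/F_-=(S+Z)/(S-Z)$.
The fraction is therefore $Z/S$, as recorded in \cite{jun} and used in Algorithm~\ref{alg:cbce}.

\subsection{The AdaptiveNormal Bets}

Jun et al.\ also give a first-order bound \cite[Theorem~8]{jun} for a variant based on the AdaptiveNormal potential of \cite{orabona-tommasi}.
With their choice $\xi=1$, this variant is Algorithm~\ref{alg:cbce} with
$\beta_{t,J}=\tanh(Z_J/C_J)$, where $C_J$ is $2$ plus the sum of the absolute values of the coins of $J$ so far.
We include a direct proof for completeness.
Its one-step estimate is in the spirit of \cite{orabona-tommasi}, and the passage to losses follows \cite{luo,jun}.

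\begin{thm}
\emph{(First-order SA-Regret of CBCE)}
Let Assumption~\ref{ass} hold, and fix $I$ and $\bu\in\cW$.
Let $E$ be the total black-box regret in \eqref{eq:decomp}, and set
$m:=|\cP|\le2+2\log_2|I|$, $\Lambda:=10\ln I_2+3$, and $L:=\sum_{t\in I}f_t(\bu)$.
Then the variant satisfies
\[
  R_I(\bu)\le E+\min\Bigl\{7\sqrt{3\Lambda|I|},\ \ m\Lambda+\sqrt{2m\Lambda(m+L+E)}\Bigr\}.
\]
\end{thm}
\begin{proof}
Fix $J\in\cP$, and consider a round with state $(Z,C)$ and coin $g$.
Put $\theta=Z/C\in[-1,1]$.
We have $1\pm\tanh\theta=e^{\pm\theta}/\cosh\theta\ge e^{\pm\theta-\theta^2/2}$, so concavity of the logarithm gives
$\ln(1+g\tanh\theta)\ge\theta g-|g|\theta^2/2$. Hence
\[
  \frac{(Z+g)^2}{C+|g|}-\frac{Z^2}{C}
  =2\theta g-|g|\theta^2+\frac{(g-|g|\theta)^2}{C+|g|}
  \le2\ln(1+g\tanh\theta)+4\ln\frac{C+|g|}{C},
\]
where we used $(g-|g|\theta)^2\le4|g|$ and $1-1/y\le\ln y$.
The proof of \eqref{eq:cap} applies unchanged, since the wealths are again positive.
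At the end of $J$ we have $C_J\le3|J|\le3J_1$, so summing over the rounds gives
\[
  Z_J^2/C_J\le2\ln W_J+4\ln(C_J/2)\le10\ln J_1+1+4\ln\tfrac32\le\Lambda .
\]
The meta regret on $J$ is at most $Z_J\le\sqrt{3\Lambda|J|}$, and Lemma~\ref{lem:cover} yields the first bound.

For the second, let $L_J:=\sum_{t\in J}f_t(\x_t^J)$.
From $g_{t,J}\ge-f_t(\x_t^J)$ we get $|g_{t,J}|\le g_{t,J}+2f_t(\x_t^J)$, so $C_J\le2+Z_J+2L_J$.
Thus $Z_J^2\le\Lambda Z_J+2\Lambda(1+L_J)$, which implies $Z_J\le\Lambda+\sqrt{2\Lambda(1+L_J)}$.
Sum over $J\in\cP$ using the Cauchy--Schwarz inequality and $\sum_{J\in\cP}L_J=L+E$.
\end{proof}

If the black-box regret on each $J\in\cP$ is at most $A_1(\sum_{t\in J}q_t)^\alpha+A_2$ with $q_t\ge0$, then H\"older's inequality gives
$E\le\bar E:=A_1m^{1-\alpha}(\sum_{t\in I}q_t)^\alpha+mA_2$.
For $I_2\ge2$, the second bound becomes $O(\bar E+\sqrt L\log I_2+\log^2I_2)$, which is the first-order bound of \cite[Theorem~8]{jun}.

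{\small
\begin{thebibliography}{99}

\bibitem{daniely}
A.~Daniely, A.~Gonen, and S.~Shalev-Shwartz.
Strongly adaptive online learning.
In \emph{ICML}, 2015. arXiv:1502.07073.

\bibitem{hazan}
E.~Hazan and C.~Seshadhri.
Adaptive algorithms for online decision problems.
\emph{Electronic Colloquium on Computational Complexity}, TR07-088, 2007.

\bibitem{jun-aistats}
K.-S. Jun, F.~Orabona, R.~Willett, and S.~Wright.
Improved strongly adaptive online learning using coin betting.
In \emph{AISTATS}, 2017. arXiv:1610.04578.

\bibitem{jun}
K.-S. Jun, F.~Orabona, S.~Wright, and R.~Willett.
Online learning for changing environments using coin betting.
\emph{Electronic Journal of Statistics}, 11:5282--5310, 2017.
Statement numbers refer to arXiv:1711.02545.

\bibitem{kt}
R.~E. Krichevsky and V.~K. Trofimov.
The performance of universal encoding.
\emph{IEEE Transactions on Information Theory}, 27(2):199--207, 1981.

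\bibitem{luo}
H.~Luo and R.~E. Schapire.
Achieving all with no parameters: AdaNormalHedge.
In \emph{COLT}, 2015. arXiv:1502.05934.

\bibitem{neuteboom}
T.~W.~H. Neuteboom.
\emph{Modifying Squint for Prediction with Expert Advice in a Changing Environment}.
Bachelor thesis, Leiden University, 2020. arXiv:2209.06826.

\bibitem{orabona-book}
F.~Orabona.
\emph{Online Learning: A Modern Introduction Using Convex Optimization}.
arXiv:1912.13213.

\bibitem{orabona-pal}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning.
In \emph{NIPS}, 2016. arXiv:1602.04128.

\bibitem{orabona-tommasi}
F.~Orabona and T.~Tommasi.
Training deep networks without learning rates through coin betting.
In \emph{NIPS}, 2017.

\bibitem{wang}
Y.-H. Wang, P.~Zhao, and Z.-H. Zhou.
On the relation between interval regret and dynamic regret.
arXiv:2609.34423, 2026.

\bibitem{willems}
F.~M.~J. Willems, Y.~M. Shtarkov, and T.~J. Tjalkens.
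The context-tree weighting method: basic properties.
\emph{IEEE Transactions on Information Theory}, 41(3):653--664, 1995.

\bibitem{zhang}
L.~Zhang, T.-Y. Liu, and Z.-H. Zhou.
Adaptive regret of convex and smooth functions.
In \emph{ICML}, 2019. arXiv:1904.11681.

\end{thebibliography}
}

\end{document}
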